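# Principal-Subspace Newton–Gradient Methods with Arbitrary Refresh Schedules: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy principal-subspace Newton–gradient (PSNG) stores an approximate leading Hessian eigenspace and its projected Hessian, and recomputes them after the iterates have traveled a prescribed distance. Anonymous (2026) proved that it converges linearly near a minimizer with a finite total number of Hessian–vector products (HVPs). We give a short, self-contained proof with the same hypotheses and constants. The proof compares each stored preconditioner with the Hessian at the minimizer, so it needs no analysis of the intervals between refreshes. It also gives more: the same rate holds for every refresh schedule, including no refresh after initialization, and from a larger neighborhood.

## 1 Introduction

When a few Hessian eigenvalues are much larger than the others, one can treat their eigendirections by Newton's method and the rest by gradient descent. The required subspace costs HVPs to compute, which makes reuse attractive. The main theorem of Anonymous (2026, Theorem 4.5) shows that refreshing by accumulated step length gives local linear convergence at a total HVP cost independent of the target accuracy.

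The original proof follows each stored pair along the trajectory. It bounds the drift of three Hessian blocks by the accumulated step length and combines the bounds in a comparison matrix. It changes the error norm at every iteration, which produces a cubic recursion. It also controls how far a step can overshoot the refresh threshold.

We ask: *does the convergence proof need to know when refreshes occur?* It does not. The radius condition of the theorem already makes a pair computed anywhere in the local ball a good preconditioner for the Hessian at the minimizer. We can therefore work in one fixed norm. Converting to and from that norm costs a constant factor, and the first step pays for it because its pair is fresh.

**Contributions.**

- *A short proof at full strength.* Two linear-algebra lemmas and one linear recursion give the rate, refresh count, and HVP bound of the original theorem (Theorem 4.5). The refresh rule is used only to count refreshes.
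- *One argument for all schedules.* Fresh, lazy, periodic, and frozen PSNG are instances of Theorem 4.4.
- *A stronger conclusion.* Under the original parameter conditions, the initial pair alone attains the stated rate. The initial error may also be larger by the square root of the condition number (Corollary 4.6).

**Relation to prior work.** The method and the target theorem are due to Anonymous (2026), whose proof is the only earlier one known to us. From it we retain the counting argument and three ingredients of Lemma 3.1: the Rayleigh-quotient bound on the complement, centering the spectrum to bound the coupling, and weighted self-adjointness. Measuring errors in a fixed norm defined at the solution is classical for inexact Newton methods (Dembo et al., 1982). Treating an old derivative as a small perturbation is the usual analysis of the chord method (Kelley, 1995). Our tracking lemma uses the Sylvester-equation argument of Davis & Kahan (1970) and the standard tangent estimate for subspace iteration (Saad, 2011), both reproved below. Our contribution is to show that the fixed-norm argument fits within the original constants and removes the reuse analysis.

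Earlier methods that combine Newton steps on a subspace with first-order or fixed-point steps on its complement include recursive projection (Shroff & Keller, 1993), SONIA (Jahani et al., 2021), and FOSI (Sivan et al., 2024). Kahl & Rittich (2012) give principal-angle bounds for inexact deflation, and Doikov et al. (2023) study periodic reuse of full Hessians.

## 2 Principal-Subspace Newton–Gradient Methods

Let $f\in C^2(\mathbb R^d)$ have a minimizer $x^\star$, and suppose that gradients and HVPs are exact. Write
$$H(x)=\nabla^2f(x),\qquad H_t=H(x_t),\qquad H_\star=H(x^\star),\qquad e_t=x_t-x^\star .$$
Eigenvalues are listed in decreasing order. An unmarked norm is Euclidean or spectral. For $A\succ0$, the symbol $\|\cdot\|_A$ denotes the norm $(v^\top Av)^{1/2}$ and its operator norm.

Fix a rank $1\le r<d$ and a stepsize $\eta>0$. For $H\succ0$ and $P\in\mathbb R^{d\times r}$ with orthonormal columns, put
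$$M(P,H)=P(P^\top HP)^{-1}P^\top+\eta(I-PP^\top).$$
PSNG iterates
$$x_{t+1}=x_t-M(P_s,H_s)\nabla f(x_t),$$
where $s\le t$ is the time of the latest *refresh*.

A refresh at time $s$ applies $K$ rounds of $Q\leftarrow\operatorname{orth}(H_sQ)$, calls the result $P_s$, and forms $P_s^\top H_sP_s$. This costs $K+1$ block HVPs, each consisting of $r$ scalar HVPs. The refresh at time $0$ starts from a given basis $Q_0$ and has $K=K_{\rm boot}$. Later ones start from the stored basis and have $K=K_{\rm ref}$.

A *schedule* is any choice, possibly adaptive, of the refresh times after $0$. The *fresh* schedule uses all of them and the *frozen* schedule uses none. The *lazy* schedule with threshold $\omega>0$ refreshes before step $t$ if $\sum_{k=s}^{t-1}\|x_{k+1}-x_k\|\ge\omega$, where $s$ is the preceding refresh time.

## 3 Convergence on Strongly Convex Quadratics

On a quadratic with Hessian $A$, a preconditioner $M$ multiplies the error by $I-MA$. The following bound allows $M$ to be built from a different matrix $H$.

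**Lemma 3.1 (Contraction for a nearby Hessian).** *Let $H\succ0$ have eigenvalues $\lambda_i$, let $\Pi$ be the orthogonal projector onto a leading $r$-dimensional eigenspace, and put $\rho_\perp=\max_{i>r}|1-\eta\lambda_i|$. Suppose that $\|PP^\top-\Pi\|\le\delta$ and that $q>0$ satisfies*
$$\rho_\perp+\eta\delta^2\left[\lambda_1-\lambda_{r+1}+\frac{(\lambda_1-\lambda_d)^2}{q\lambda_d}\right]\le q. \tag{3.1}$$
*Then $M=M(P,H)$ satisfies, for every $A\succ0$,*
$$\|I-MA\|_A\le q+\|M\|\,\|A-H\|.$$

The proof is in Appendix A. If $\rho_\perp>0$, then (3.1) holds for
$$q=\rho_\perp+\eta\delta^2\left[\lambda_1-\lambda_{r+1}+\frac{(\lambda_1-\lambda_d)^2}{\rho_\perp\lambda_d}\right],$$
since $q\ge\rho_\perp$. Taking $A=H$ thus recovers Theorem 3.1 of Anonymous (2026).

## 4 Convergence with a Varying Hessian

We work under the local assumptions of Anonymous (2026).

**Assumption 4.1 (Regularity).** On a convex neighborhood $\mathcal N$ of $x^\star$, the Hessian is $L_H$-Lipschitz and satisfies $\mu I\preceq H(x)\preceq LI$, with $\mu>0$.

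**Assumption 4.2 (Spectrum).** The half-gap $\gamma=\frac12[\lambda_r(H_\star)-\lambda_{r+1}(H_\star)]$ is positive, and $\max_{i>r}|1-\eta\lambda_i(H(x))|\le\bar\rho<1$ on $\mathcal N$.

**Assumption 4.3 (Initial overlap).** The largest principal angle between $\operatorname{range}(Q_0)$ and the leading $r$-dimensional eigenspace of $H_0$ has tangent at most $\Gamma<\infty$.

The error measure is $V_t=\|e_t\|_{H_t}$. At a refresh time $s$, let $\delta_s$ be the spectral-norm distance from $P_sP_s^\top$ to the leading rank-$r$ projector of $H_s$. Set
$$\kappa=\frac L\mu,\qquad m=\max\{\mu^{-1},\eta\},\qquad c_{\rm s}=\frac{Lm}{\sqrt\mu},\qquad \bar\theta=1-\frac\gamma L\in(0,1).$$
We write $q$ and $\delta$ for the parameters originally called $q_{\rm tar}$ and $\delta_{\rm tol}$. For $0<\delta\le\bar\delta<1$, the power-iteration budgets are
$$K_{\rm boot}=\left\lceil\frac{\log\max\{1,\Gamma/\delta\}}{\log(1/\bar\theta)}\right\rceil,\qquad
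K_{\rm ref}=\left\lceil\frac{\log\big(\bar\delta/[\delta\sqrt{1-\bar\delta^2}]\big)}{\log(1/\bar\theta)}\right\rceil. \tag{4.1}$$

### 4.1 Local Convergence for Any Refresh Schedule

Given $R>0$, let $\mathcal B$ be the closed ball of radius $R/\sqrt\mu$ about $x^\star$, and put $h=L_HR/\sqrt\mu$. If $\mathcal B\subset\mathcal N$, every Hessian on $\mathcal B$ is within $h$ of $H_\star$.

**Theorem 4.4 (Schedule-independent convergence).** *Let Assumptions 4.1–4.3 hold. Suppose that $q,\delta,\bar\delta\in(0,1)$ and $R>0$ satisfy $\mathcal B\subset\mathcal N$ and*
$$\bar\rho+\eta\delta^2\left[L-\mu+\frac{(L-\mu)^2}{q\mu}\right]\le q, \tag{4.2}$$
$$\delta+\frac{2h}{\gamma}\le\bar\delta, \tag{4.3}$$
$$\sigma:=q+mh\left(1+\frac{\sqrt\kappa}{2}\right)<1. \tag{4.4}$$
*Run PSNG from $x_0\in\mathcal N$ with $V_0\le R$, using the budgets (4.1) and any schedule. Then $\delta_s\le\delta$ at every refresh, and for all $t\ge0$,*
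$$V_t\le\sigma^tV_0,\qquad \|x_{t+1}-x_t\|\le c_{\rm s}V_t .$$

The three terms of $\sigma$ account for contraction at the refresh point, replacement of that point's Hessian by $H_\star$, and the Taylor remainder. Assumption 4.3 and $K_{\rm boot}$ serve only to ensure $\delta_0\le\delta$ and may be replaced by that inequality. The proof is in Appendix B.2.

### 4.2 Local Convergence of Lazy PSNG

The original hypotheses are stated in terms of
$$C_{\rm loc}=L_Hc_{\rm s}\left(\frac1\mu+\frac1{2\sqrt{\mu L}}\right)$$
and
$$\Phi(\ell)=\lambda_{\max}\begin{pmatrix}L_H\ell/\mu&\sqrt{\eta/\mu}\,\big((L-\mu)\delta+L_H\ell\big)\\[2pt] \sqrt{\eta/\mu}\,\big((L-\mu)\delta+L_H\ell\big)&\bar\rho+\eta(L-\mu)\delta^2+\eta L_H\ell\end{pmatrix}.$$

**Theorem 4.5 (Lazy PSNG; Anonymous, 2026, Theorem 4.5).** *Let Assumptions 4.1–4.3 hold, and let $q\in(\bar\rho,1)$, $\delta\in(0,1)$, and $R,\omega>0$. Suppose that $\mathcal N$ contains the closed ball of radius $R/\sqrt\mu+c_{\rm s}R$ about $x^\star$, and that*
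$$2C_{\rm loc}R\le1-q,\qquad \Phi(\omega)\le q,\qquad \bar\delta:=\delta+\frac{2L_H(\omega+c_{\rm s}R)}{\gamma}<1 .$$
*Run lazy PSNG from $x_0\in\mathcal N$ with $V_0\le R$, using the budgets (4.1). With $q_{\rm loc}=(1+q)/2$,*
$$V_t\le q_{\rm loc}^tV_0\qquad(t\ge0). \tag{4.5}$$
*Counting initialization, there are at most $1+c_{\rm s}V_0/[(1-q_{\rm loc})\omega]$ refreshes, and the number of block HVPs is at most*
$$K_{\rm boot}+1+\frac{(K_{\rm ref}+1)c_{\rm s}V_0}{(1-q_{\rm loc})\omega}.$$

Appendix B.3 deduces this from Theorem 4.4 by checking its hypotheses and summing the step lengths. The same check gives a stronger statement.

**Corollary 4.6 (Any schedule and a larger neighborhood).** *In Theorem 4.5, the bound (4.5) holds for every schedule, and $V_0\le R$ may be weakened to $V_0\le\sqrt\kappa R$. In particular, frozen PSNG satisfies (4.5) with $K_{\rm boot}+1$ block HVPs in total.*

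This is compatible with the experiment of Anonymous (2026, Appendix F.4) in which lazy refreshes outperform a frozen pair. The corollary concerns the guaranteed rate inside the local region, and that experiment does not certify the radius conditions.

## 5 Conclusion

The local guarantee for lazy PSNG follows from a chord-method argument in a fixed norm. Within the region covered by the theorem, the guaranteed rate does not depend on the refresh rule, which enters only the cost bound. We have not revisited the separate Armijo globalization of Anonymous (2026). A natural next question is whether the step-length trigger can be shown to improve the rate outside this region.

## A Proof for Strongly Convex Quadratics

*Proof of Lemma 3.1.* Split $v=p+u$ with $p=PP^\top v$. Then $v^\top M^{-1}v=p^\top Hp+\|u\|^2/\eta$, so
$$v^\top(H-M^{-1})v=2p^\top Hu+\big(u^\top Hu-\|u\|^2/\eta\big).$$
The accuracy assumption gives $\|\Pi u\|\le\delta\|u\|$ and $\|(I-\Pi)p\|\le\delta\|p\|$. Since $\lambda_dI\preceq H\preceq\lambda_{r+1}I+(\lambda_1-\lambda_{r+1})\Pi$,
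$$\big|u^\top Hu-\|u\|^2/\eta\big|\le\big[\rho_\perp/\eta+(\lambda_1-\lambda_{r+1})\delta^2\big]\|u\|^2 .$$
The matrix $G=H-\frac12(\lambda_1+\lambda_d)I$ commutes with $\Pi$ and has norm $\frac12(\lambda_1-\lambda_d)$. As $p\perp u$, we have $p^\top Hu=p^\top G\Pi u+p^\top(I-\Pi)Gu$. Hence
$$2|p^\top Hu|\le2(\lambda_1-\lambda_d)\delta\|p\|\|u\|\le q\lambda_d\|p\|^2+\frac{(\lambda_1-\lambda_d)^2\delta^2}{q\lambda_d}\|u\|^2 .$$
Adding the two bounds and using (3.1) and $\lambda_d\|p\|^2\le p^\top Hp$ gives $|v^\top(H-M^{-1})v|\le q\,v^\top M^{-1}v$. Since $\|v\|^2\le\|M\|\,v^\top M^{-1}v$, it follows that
$$|v^\top(A-M^{-1})v|\le\big(q+\|M\|\|A-H\|\big)\,v^\top M^{-1}v. \tag{A.1}$$
The operator $I-MA$ is self-adjoint in the $A$-inner product, so its $A$-norm is its largest absolute eigenvalue. If $(I-MA)v=\nu v$, then $v^\top(M^{-1}-A)v=\nu\,v^\top M^{-1}v$, and (A.1) bounds $|\nu|$ as claimed. ∎

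## B Proofs for Local Convergence

We quote two textbook facts (Golub & Van Loan, 2013).

- *Weyl's inequality.* Symmetric matrices satisfy $|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|$.
- *Distance between subspaces.* Orthogonal projectors of equal rank satisfy $\|\Pi'-\Pi\|=\|(I-\Pi)\Pi'\|=\sin\varphi$. Here $\varphi$ is the largest principal angle, that is, the largest angle between a nonzero vector of $\operatorname{range}(\Pi')$ and the subspace $\operatorname{range}(\Pi)$.

### B.1 Subspace tracking

**Lemma B.1 (Accuracy of refreshes).** *Under the hypotheses of Theorem 4.4, if $x_0,\dots,x_t\in\mathcal B$, then $\delta_s\le\delta$ at every refresh time $s\le t$.*

*Proof.* Let $x,y\in\mathcal B$. Condition (4.3) gives $2h<\gamma$, so by Weyl's inequality
$$\lambda_r(H(x))-\lambda_{r+1}(H(y))\ge2\gamma-2h\ge\gamma .$$
Taking $x=y$ shows that the leading rank-$r$ projector $\Pi_y$ of $H(y)$ is unique and that $\lambda_{r+1}(H(y))/\lambda_r(H(y))\le\bar\theta$.

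Replacing $v$ by $H(y)v$ therefore multiplies $\|(I-\Pi_y)v\|/\|\Pi_yv\|$ by at most $\bar\theta$. Thus each power round at $y$ multiplies the tangent of the largest principal angle by at most $\bar\theta$. In particular, $\delta_0\le\bar\theta^{K_{\rm boot}}\Gamma\le\delta$.

Next put $X=(I-\Pi_y)\Pi_x$. Its rows lie in $\operatorname{range}(\Pi_x)$, so $\|XH(x)\|\ge\lambda_r(H(x))\|X\|$. Its columns lie in $\ker\Pi_y$, so $\|H(y)X\|\le\lambda_{r+1}(H(y))\|X\|$. Hence
$$\gamma\|\Pi_x-\Pi_y\|=\gamma\|X\|\le\|XH(x)-H(y)X\|=\big\|(I-\Pi_y)\big(H(x)-H(y)\big)\Pi_x\big\|\le2h .$$
A basis with error at most $\delta$ at $x$ thus has error at most $\delta+2h/\gamma\le\bar\delta$ at $y$. After a refresh at $y$, its error is at most $\bar\theta^{K_{\rm ref}}\bar\delta/\sqrt{1-\bar\delta^2}\le\delta$. The lemma follows by induction over the refreshes. ∎

### B.2 Proof of Theorem 4.4

Put $b=mh$, so that $\sigma=q+b+b\sqrt\kappa/2$. On $\mathcal B$ we have $\|H(x)-H_\star\|\le h\le b\mu$, and therefore
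$$H(x)\preceq(1+b)H_\star,\qquad H_\star\preceq(1+b)H(x)\qquad(x\in\mathcal B). \tag{B.1}$$

We show by induction that $x_t\in\mathcal B$ and $V_t\le\sigma^tV_0$. This holds at $t=0$ because $\sqrt\mu\|e_0\|\le V_0\le R$. Suppose it holds through time $t$.

**One step.** Fix $k\le t$, and let $M=M(P_s,H_s)$ be the preconditioner used at step $k$. Then $\|M\|\le m$. By Lemma B.1 and (4.2), Lemma 3.1 applies with $H=H_s$.

Write $\nabla f(x_k)=\bar He_k$, where $\bar H=\int_0^1H(x^\star+\tau e_k)\,d\tau$. For either endpoint Hessian $A\in\{H_\star,H_k\}$,
$$e_{k+1}=(I-MA)e_k+M(A-\bar H)e_k,\qquad \|A-\bar H\|\le\tfrac12L_H\|e_k\|\le\tfrac12h .$$
Lemma 3.1 and the inequalities $\sqrt\mu\|v\|\le\|v\|_A\le\sqrt L\|v\|$ give
$$\|e_{k+1}\|_A\le\Big(q+m\|A-H_s\|+\tfrac12b\sqrt\kappa\Big)\|e_k\|_A .$$
For $A=H_\star$, the factor is at most $\sigma$. At $k=0$ we have $s=0$, and the choice $A=H_0$ removes the middle term. Thus
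$$\|e_{k+1}\|_{H_\star}\le\sigma\|e_k\|_{H_\star}\quad(k\le t),\qquad \|e_1\|_{H_0}\le(\sigma-b)V_0. \tag{B.2}$$

**Chaining the steps.** The saving in the first step covers both changes of norm, because $(1+b)(\sigma-b)=\sigma-b(1-\sigma+b)\le\sigma$. By (B.1) and (B.2),
$$\sqrt{1+b}\,\|e_{t+1}\|_{H_\star}\le\sqrt{1+b}\;\sigma^t\|e_1\|_{H_\star}\le(1+b)\,\sigma^t(\sigma-b)V_0\le\sigma^{t+1}V_0 .$$
In particular $\sqrt\mu\|e_{t+1}\|\le R$, so $x_{t+1}\in\mathcal B$. Now (B.1) shows that $V_{t+1}$ is at most the left side of the display. This closes the induction.

Since all iterates lie in $\mathcal B$, Lemma B.1 covers every refresh. Finally, $\|x_{k+1}-x_k\|=\|M\bar He_k\|\le mL\|e_k\|\le c_{\rm s}V_k$. ∎

### B.3 Proof of Theorem 4.5

**Hypotheses of Theorem 4.4.** Clearly $\mathcal B\subset\mathcal N$. Since $L_Hc_{\rm s}R=Lmh\ge h$, condition (4.3) holds. Expanding the definitions gives $C_{\rm loc}R=mh(\kappa+\sqrt\kappa/2)$, so
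$$\sigma\le q+C_{\rm loc}R\le q_{\rm loc}<1,$$
which gives (4.4).

For (4.2), put $z=\sqrt{\eta/\mu}\,(L-\mu)\delta$ and $a=\bar\rho+\eta(L-\mu)\delta^2$. The matrix defining $\Phi(\omega)$ is entrywise at least $\left(\begin{smallmatrix}0&z\\z&a\end{smallmatrix}\right)$. Testing $\Phi(\omega)\le q$ on the nonnegative vector $(z/q,1)$ gives $2z^2/q+a\le q(z^2/q^2+1)$. That is, $a+z^2/q\le q$, which is (4.2).

Theorem 4.4 now yields (4.5).

**Cost.** Each lazy refresh after time $0$ ends a stretch of the trajectory of length at least $\omega$, and these stretches share no steps. If $n$ such refreshes have occurred, then
$$n\omega\le\sum_{t\ge0}\|x_{t+1}-x_t\|\le c_{\rm s}\sum_{t\ge0}V_t\le\frac{c_{\rm s}V_0}{1-q_{\rm loc}} .$$
Including initialization, these $1+n$ refreshes cost $K_{\rm boot}+1+n(K_{\rm ref}+1)$ block HVPs. Both bounds follow. ∎

The result for fresh PSNG (Anonymous, 2026, Proposition 4.4) follows as well. It assumes (4.2) and $\delta_0\le\delta$ directly, and the checks of (4.3) and (4.4) above remain valid with $\omega=0$.

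### B.4 Proof of Corollary 4.6

Apply Theorem 4.4 with $\sqrt\kappa R$ in place of $R$, which replaces $h$ by $\sqrt\kappa h$. Condition (4.2) is unchanged. Because $\sqrt\kappa\le\kappa\le Lm$, we have
$$\frac{\sqrt\kappa R}{\sqrt\mu}\le c_{\rm s}R,\qquad \sqrt\kappa\,h\le L_Hc_{\rm s}R,\qquad mh\left(\sqrt\kappa+\frac\kappa2\right)\le mh\left(\kappa+\frac{\sqrt\kappa}2\right)=C_{\rm loc}R .$$
These inequalities give, in order, the ball inclusion, (4.3), and (4.4) with $\sigma\le q_{\rm loc}$. ∎
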